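# GLOBAL OPTIMIZATION FOR BOX-FREE HYPERSPECTRAL SUPER-RESOLUTION WITH FEW MULTISPECTRAL BANDS: AN APPROXIMATION SCHEME AND A HARDNESS DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperspectral super-resolution (HSR) is often posed as a coupled matrix factorization with simplex-constrained abundances and box-constrained endmembers. The guarantees available for block coordinate descent on this problem concern stationarity. We study global optimality, for periodic shift-invariant blur and a model order $N$ larger than the number $m$ of multispectral bands. With the box, a known result on non-negative factorization rules out every approximation ratio unless P = NP. Without the box, we give a deterministic $(1+\varepsilon)$-approximation scheme for arbitrary data. For fixed $m$, $\varepsilon$ and blur condition number, its real-arithmetic cost is near-linear in the number of pixels and does not depend on $N$. We also classify the blurs for which the box-free optimum can be computed to high accuracy. If the blur footprints do not overlap, one SVD suffices. For every rational overlapping blur the task is NP-hard, even with one multispectral band.

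***Index Terms*—** Hyperspectral super-resolution, coupled matrix factorization, global optimization, approximation scheme, NP-hardness

## 1. INTRODUCTION

HSR fuses a multispectral (MS) image, which has many pixels and few bands, with a hyperspectral (HS) image, which has many bands and few pixels. A standard approach fits one low-rank mixture model to both [1–3]. Wu, Chan, Wai, Ma and Fu [1] asked how this large non-convex problem should be handled computationally. They proposed hybrid inexact block coordinate descent (BCD) and gave an $\mathcal O(1/\sqrt k)$ rate for its stationarity measure; see also [4].

Stationarity does not tell us how far a fit is from the best one. The recovery analysis of [5] concerns global minimizers, and the polynomial-time method of [6] needs structural assumptions on the scene. Can the global optimum be approached efficiently on arbitrary data?

The box constraint on the endmembers prevents this, for a reason inherited from non-negative matrix factorization (NMF) [7]. We therefore remove the box, keep the simplex constraints and the coupling, and prove two results for periodic shift-invariant blur.

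1. With $M$ bands, $L$ pixels, $m$ MS bands and any model order $m<N\le M$, the optimum can be approximated within a factor $1+\varepsilon$ in
$$\mathcal O\big(ML(M+\log L)\big)+2^{\mathcal O(m^4\log^5(m\kappa/\varepsilon))}M^3$$
real operations, where $\kappa$ is the condition number of the blur (Theorem 1).
2. For non-overlapping blur, one SVD gives the optimum (Corollary 1). For every fixed rational overlapping blur and every fixed $m\ge1$, relative accuracy $2^{-cN}$ is NP-hard for some constant $c$ (Theorem 2).

Both results concern the objective value, and we make no claim about recovering the true image. The constant in the first is far too large for practical use.

The problem turns out to be a weighted low-rank approximation in which only $m$ rows have non-uniform weights. Weighted approximation is NP-hard for general weights, and it reduces to an SVD for rank-one weights [8]. For low-rank weights, the schemes of [9] take time exponential in the target rank, while the method of [10] returns a matrix that need not have low rank. Fitting a few rows exactly is classical [11], and a weighted variant is studied in [12]. To our knowledge, neither a rank-preserving approximation scheme at arbitrary target rank nor NP-hardness was known for a bounded number of weighted rows.

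Our scheme rests on two lemmas. The first shows that polylogarithmically many quadratic functions of the weighted rows control the objective. It uses contour integration and the Woodbury identity, as in work on low-rank updates of matrix functions [13]. The second covers the range of $k$ quadratic functions by a list whose size is independent of the dimension $n$. It borrows the use of Lagrange multipliers from Barvinok [14] and from Grigoriev and Pasechnik [15], whose exact algorithm takes $n^{\mathcal O(k)}$ operations.

We write $\Pi_E$ for the orthogonal projector onto a subspace $E$, and $E\ominus E'$ for the orthogonal complement of $E'$ in $E$. The compression of $Q$ to $E$ is $\Pi_EQ$ restricted to $E$. An unmarked norm is Euclidean for vectors and spectral for matrices. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. Auxiliary symbols are local to each proof.

## 2. PROBLEM STATEMENT

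The data are an MS image $Y_{\rm M}\in\mathbb R^{m\times L}$ and an HS image $Y_{\rm H}\in\mathbb R^{M\times L_{\rm H}}$. The misfit of a candidate image $X\in\mathbb R^{M\times L}$ is
$$g(X)=\|Y_{\rm M}-FX\|_F^2+\|Y_{\rm H}-XG\|_F^2. \tag{1}$$
The spectral response $F\in\mathbb R^{m\times M}$ has full row rank.

The matrix $G\in\mathbb R^{L\times L_{\rm H}}$ performs periodic convolution with a point spread function (PSF) $h:\mathbb Z^2\to[0,\infty)$, followed by downsampling with stride $s$. The PSF has finite support and unit sum, so $G^T\mathbf 1=\mathbf 1$. The matrix $G^TG$ is two-dimensional circulant. Its eigenvalues are the values, at the Fourier frequencies of the HS grid, of
$$\mu(\nu)=\sum_{k\in\mathbb Z^2}\rho_k\cos(\nu^Tk),\qquad \rho_k=\sum_{p\in\mathbb Z^2}h(p)h(p+sk). \tag{2}$$
We call the blur *overlapping* if $\rho_k>0$ for some $k\ne0$. This holds exactly when $\mu$ is not constant.

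Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of $G^TG$. If $\mu$ has no zero, then $\kappa$ is bounded independently of the image size. For the separable Gaussian PSF in [1], the one-dimensional autocorrelations at lags $0,4,8$ are approximately in the ratio $1:0.250:0.003$. That blur is overlapping and has $\kappa<10$.

Throughout, $m<N\le M$ and $\mathcal S=\{S\in\mathbb R^{N\times L}: S\ge0,\ \mathbf 1^TS=\mathbf 1^T\}$. Up to a factor $1/2$, the problem in [1] is
$$f^\star_{\rm box}=\min\{g(AS):A\in[0,1]^{M\times N},\ S\in\mathcal S\}. \tag{3}$$
Its box-free version is
$$f^\star=\inf\{g(AS):A\in\mathbb R^{M\times N},\ S\in\mathcal S\}. \tag{4}$$

**Fact 1** (Vavasis [7]) *It is NP-hard to decide whether a non-negative rational matrix of rank $N$ has an NMF of inner dimension $N$.*

Given such a matrix, discard its zero columns and scale the others to unit sum. If an NMF exists, both factors can then be taken column-stochastic. Build an image from constant tiles, each carrying one column of the matrix and containing a whole PSF footprint, with every column used. For the noiseless observations of this image, $f^\star_{\rm box}=0$ exactly when the NMF exists. Hence (3) admits no approximation ratio in polynomial time unless P = NP. This is why we turn to (4).

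## 3. AN APPROXIMATION SCHEME FOR HSR

In this section we count operations on real numbers. We charge $\mathcal O(n^3)$ for a symmetric eigendecomposition or SVD of order $n$, and $\mathcal O(n\log n)$ for an FFT of length $n$.

### 3.1. Reduction to a Few Weighted Rows

We diagonalize the two sensors simultaneously, as in Sylvester-equation methods for fusion [16]. Let $u_1,\dots,u_M$ be orthonormal eigenvectors of $F^TF$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$ and $\lambda_i=0$ for $i>m$.

Let $q_0,\dots,q_d$ be the real orthonormal Fourier modes for which $G^TG$ has a positive eigenvalue $\mu_j$, with $q_0$ constant. Put $p_j=Gq_j/\sqrt{\mu_j}$. Since $G^T\mathbf 1=\mathbf 1$, we have $\mathbf 1^Tp_0\ne0$ and $\mathbf 1^Tp_j=0$ for $1\le j\le d$. Complete the $p_j$ to an orthonormal basis of $\mathbb R^L$, and set $\mu_j=0$ for $j>d$.

If $X^\circ$ is an unconstrained minimizer of $g$ and $g_0=g(X^\circ)$, then
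$$g(X)=g_0+\sum_{i,j}(\lambda_i+\mu_j)\big(u_i^T(X-X^\circ)p_j\big)^2. \tag{5}$$
For $1\le j\le d$, put $z_{ij}=\sqrt{\mu_j}\,u_i^TX^\circ p_j$ and $w_{ij}=1+\lambda_i/\mu_j$. With $r=N-1$, define
$$\varphi(T)=\sum_{i=1}^M\sum_{j=1}^d w_{ij}(t_{ij}-z_{ij})^2,\qquad \varphi^\star=\min_{\operatorname{rank}T\le r}\varphi(T). \tag{6}$$
All weights outside the first $m$ rows equal $1$.

**Lemma 1** *We have $f^\star=g_0+\varphi^\star$. Given $T$ of rank at most $r$ and $\delta>0$, one can construct $A$ and $S\in\mathcal S$ with $g(AS)\le g_0+\varphi(T)+\delta$. Forming (6) and constructing $(A,S)$ take $\mathcal O(ML(M+\log L)+M^3)$ operations.*

*Proof.* Let $X=AS$ with $S\in\mathcal S$. The vectors $Sp_1,\dots,Sp_d$ are orthogonal to $\mathbf 1$, so the matrix with entries $\sqrt{\mu_j}\,u_i^TXp_j$, $1\le j\le d$, has rank at most $r$. Keeping only these $j$ in (5) gives $g(X)\ge g_0+\varphi^\star$.

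Conversely, given $T$, write $\mu_j^{-1/2}\sum_it_{ij}u_i=U\xi_j$ with $U\in\mathbb R^{M\times r}$. Since $r\ge m$, we can perturb $U$ so that $FU$ has rank $m$ while $\varphi$ increases by at most $\delta$. With $\Pi=\Pi_{\ker G^T}$, set
$$a=\frac{X^\circ p_0}{\mathbf 1^Tp_0},\qquad \Xi=\sum_{j=1}^d\xi_jp_j^T+(FU)^\dagger F(X^\circ-a\mathbf 1^T)\Pi .$$
The image $X=a\mathbf 1^T+U\Xi$ satisfies $Xp_0=X^\circ p_0$, $Xp_j=U\xi_j$ for $1\le j\le d$, and $FX\Pi=FX^\circ\Pi$. By (5), $g(X)\le g_0+\varphi(T)+\delta$.

Let the columns of $\Psi\in\mathbb R^{N\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. For any positive $\varrho\ge2N\|\Xi\|_F$, put
$$A=a\mathbf 1^T+\varrho\,U\Psi^T,\qquad S=\tfrac1N\mathbf 1\mathbf 1^T+\tfrac1\varrho\Psi\Xi. \tag{7}$$
Then $AS=X$, $S\in\mathcal S$, and every entry of $S$ is at least $1/(2N)$. Products with $G$, $G^T$, $\Pi$ and the Fourier modes are computed by FFTs, which gives the operation count. ∎

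If the blur is non-overlapping, $w_{ij}$ depends only on $i$. Scaling the rows then removes the weights.

**Corollary 1** *For non-overlapping blur, $f^\star$ is obtained from one truncated SVD after the reduction of Lemma 1.*

### 3.2. A Few Quadratic Functions Control the Spectrum

Call $x\mapsto x^TQx+2b^Tx$ a *normalized quadratic* if $Q$ is symmetric, $\|Q\|\le1$ and $\|b\|\le1$. Fix any $Z\in\mathbb R^{M\times d}$. For $D\in\mathbb R^{m\times d}$, let $Z_D$ be $Z$ with $D$ added to its first $m$ rows, and put
$$C_D=Z_D^TZ_D,\qquad \psi_D(t)=\sum_{i=1}^d\max\{t-\lambda_i(C_D),0\}.$$
The bounds in the next lemma depend on neither the dimensions nor the norm of $Z$. This is what makes a relative error guarantee possible.

**Lemma 2** *There is an absolute constant $c\ge1$ with the following property. Let $0<\beta\le1/2$ and $\beta\le t\le5$. From an eigendecomposition of $C_0$ one can form $\mathcal O(m^2\log^2(m/\beta))$ normalized quadratics in the entries of $D$. If $\|D\|_F,\|D'\|_F\le1$ and each quadratic differs by at most $(\beta/m)^c$ between $D$ and $D'$, then $|\psi_D(t)-\psi_{D'}(t)|\le\beta$.*

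*Proof.* Here "poly" denotes a quantity bounded by $(m/\beta)^{\mathcal O(1)}$. Let $R_D(\omega)=(\omega I-C_D)^{-1}$ and $\Delta(\omega)=\operatorname{dist}(\omega,[0,\infty))$. The residue theorem gives
$$\psi_D(t)-\psi_{D'}(t)=\frac1{2\pi \mathrm i}\oint_{|\omega|=t}(t-\omega)\operatorname{tr}\big(R_D(\omega)-R_{D'}(\omega)\big)\,d\omega. \tag{8}$$
An eigenvalue equal to $t$ produces only a removable singularity. On the circle,
$$|t-\omega|\le2\Delta(\omega),\qquad \Delta(\omega)\ge t|\arg\omega|/\pi .$$

The matrix $R_D-R_{D'}$ has rank at most $2m$ and norm at most $2/\Delta(\omega)$. The integrand is thus at most $8m$ in modulus, and the arc $|\arg\omega|<\beta/(26m)$ contributes at most $\beta/2$. On the remaining arc $\Gamma$, we have $1/\Delta(\omega)\le\text{poly}$ and
$$\sup_{\lambda\ge0}\frac{1+\lambda}{|\omega-\lambda|}\le1+\frac6{\Delta(\omega)}\le\text{poly}. \tag{9}$$

Let $Z_1$ consist of the first $m$ rows of $Z$, and set
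$$V_D=\begin{bmatrix}Z_1\\ D\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\ I&I\end{bmatrix},\qquad H_D(\omega)=V_DR_0(\omega)V_D^T .$$
Then $C_D=C_0+V_D^TJV_D$. Writing $\dot H_D=-V_DR_0^2V_D^T$ for the derivative in $\omega$, the Woodbury identity gives
$$\operatorname{tr}(R_D-R_0)=-\operatorname{tr}(K_D\dot H_D),$$
$$K_D:=(J^{-1}-H_D)^{-1}=J+JV_DR_DV_D^TJ .$$

We have $V_D^TV_D\preceq C_0+I$. Since $Z_1=(Z_1+D)-D$, we also have $V_D^TV_D\preceq3(C_D+I)$. By (9), $\|K_D\|$ and $\|\dot H_D\|$ are at most poly on $\Gamma$, and likewise for $D'$. The identity $K_D-K_{D'}=K_D(H_D-H_{D'})K_{D'}$ now yields
$$|\operatorname{tr}(R_D-R_{D'})|\le\text{poly}\cdot\big(\|H_D-H_{D'}\|+\|\dot H_D-\dot H_{D'}\|\big)\quad\text{on }\Gamma. \tag{10}$$

Cover $\Gamma$ by $\mathcal O(\log(m/\beta))$ discs $|\omega-\omega_a|\le\Delta_a/2$, where $\omega_a\in\Gamma$ and $\Delta_a=\Delta(\omega_a)$. Centers whose arguments form a geometric progression on each half-circle suffice. On such a disc,
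$$H_D(\omega)=\sum_{l\ge0}\Big(\frac{\omega_a-\omega}{\Delta_a}\Big)^lH_{D,a,l},\qquad H_{D,a,l}=V_D\,\Delta_a^lR_0(\omega_a)^{l+1}V_D^T .$$
By (9) and $\|\Delta_aR_0(\omega_a)\|\le1$, these coefficients have norm at most poly, uniformly in $l$.

Suppose that the coefficients for $D$ and $D'$ agree entrywise within $\delta$ for all $a$ and all $l<l_0$. Then the right side of (10) is at most $\text{poly}\cdot(\delta+l_02^{-l_0})$. For suitable $l_0=\mathcal O(\log(m/\beta))$ and $\delta=1/\text{poly}$, the arc $\Gamma$ contributes at most $\beta/2$ to (8).

The real and imaginary parts of the entries of $H_{D,a,l}$ are polynomials of degree at most two in $D$. Their linear and quadratic parts have norm at most poly, by (9) and $Z_1^TZ_1\preceq C_0$. Drop their constant terms and divide by this bound. There are $\mathcal O(m^2\log^2(m/\beta))$ of them with $l<l_0$. ∎

### 3.3. Covering the Range of a Quadratic Map

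**Lemma 3** *Let $P_1,\dots,P_k$ be normalized quadratics on $\mathbb R^n$, and let $0<\delta\le1/2$. In $(k/\delta)^{\mathcal O(k^2)}n^3$ operations one can construct a list of $(k/\delta)^{\mathcal O(k^2)}$ points of the unit ball such that, for every $x$ in the unit ball, some listed $x'$ satisfies $\max_i|P_i(x)-P_i(x')|\le\delta$.*

*Proof.* Add $P_0(x)=\|x\|^2$. Put $K=k+1$, $P=(P_0,\dots,P_k)$ and $\zeta=\delta/(360K^{3/2})$. For $\alpha\in\mathbb R^K$ write
$$\alpha^TP(x)=x^TQ_\alpha x+2b_\alpha^Tx .$$
Both $\|Q_\alpha\|$ and $\|b_\alpha\|$ are at most $\sqrt K\|\alpha\|$.

*Construction.* We build a tree of depth $K$. A node at depth $j$ carries orthonormal vectors $\alpha_1,\dots,\alpha_j\in\mathbb R^K$, a subspace $E\subseteq\mathbb R^n$, and a center $c\perp E$. The compression of each $Q_{\alpha_i}$ to $E$ has norm at most $\zeta$. The root has $E=\mathbb R^n$ and $c=0$.

At a node of depth $j<K$, let
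$$E'=\{u\in E:\ u\perp Q_{\alpha_i}c+b_{\alpha_i}\text{ for all }i\le j\}.$$
If $E'\ne\{0\}$, fix a unit vector $l\in E'$ and put $E''=E'\cap l^\perp$. Otherwise put $E''=\{0\}$. In both cases $\dim(E\ominus E'')\le K$.

Create one child for each pair $(\alpha,a)$. Here $\alpha$ runs over a $\zeta^2$-net of the unit sphere of $\{\alpha_1,\dots,\alpha_j\}^\perp$, and $a$ runs over a $\zeta^2$-net of the ball of radius $3$ in $E\ominus E''$.

For this pair, let $H$ be the compression of $Q_\alpha$ to $E''$. Let $E^+$ be spanned by the eigenvectors of $H$ whose eigenvalues have modulus at most $\zeta$. Let $H^\ddagger$ invert $H$ on $E''\ominus E^+$ and vanish on the orthogonal complement of that space. The child carries $\alpha_{j+1}=\alpha$, the subspace $E^+$, and the center
$$c^+=c+a-H^\ddagger\big(Q_\alpha(c+a)+b_\alpha\big).$$
It has the required properties.

At depth $K$, the $\alpha_i$ form an orthonormal basis. The compression of $I$, which is the quadratic part of $P_0$, therefore has norm at most $\sqrt K\zeta<1$. Thus $E=\{0\}$ at every leaf. Our list consists of the projections of the leaf centers onto the unit ball. Each node has $\zeta^{-\mathcal O(K)}$ children, which gives the stated counts.

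*Correctness.* We claim that if $x\in c+E$ and $\|x\|\le2$ at a non-leaf node, then some child has a point $x^+\in c^++E^+$ with
$$\|P(x^+)-P(x)\|_\infty\le72\sqrt K\zeta. \tag{11}$$

Consider the closed set
$$\mathcal Y=\{y\in x+E':\ P(y)-P(x)\in\operatorname{span}(\alpha_1,\dots,\alpha_j)\},$$
which contains $x$. For $y\in\mathcal Y$, expand $\alpha_i^TP(y)-\alpha_i^TP(x)$ about $c$. The linear terms cancel by the definition of $E'$. The quadratic terms are at most $\zeta(\|y\|^2+\|x\|^2)$ in modulus, because $c\perp E$. Hence
$$\|P(y)-P(x)\|\le\sqrt K\zeta(\|y\|^2+4).$$
The coordinate $P_0$ gives $\|y\|^2\le8$. So $\mathcal Y$ is compact, and $\|P(y)-P(x)\|\le12\sqrt K\zeta$ on $\mathcal Y$.

If $E'\ne\{0\}$, let $y$ maximize $l^Ty$ on $\mathcal Y$. The Fritz John conditions give a non-zero pair $(\alpha^\circ,\nu)$ with $\alpha^\circ\perp\alpha_1,\dots,\alpha_j$ and
$$\Pi_{E'}(Q_{\alpha^\circ}y+b_{\alpha^\circ})=\nu l .$$
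If $\alpha^\circ=0$ then $\nu=0$, which is excluded. We may therefore take $\|\alpha^\circ\|=1$, and
$$\Pi_{E''}(Q_{\alpha^\circ}y+b_{\alpha^\circ})=0. \tag{12}$$
If $E'=\{0\}$, then (12) holds with $y=x$ and any admissible unit vector $\alpha^\circ$.

Write $y=c+a^\circ+w$ with $a^\circ\in E\ominus E''$ and $w\in E''$. Choose a child for which $\alpha$ and $a$ are within $\zeta^2$ of $\alpha^\circ$ and $a^\circ$. By (12) and $\|y\|\le3$,
$$\big\|Hw+\Pi_{E''}\big(Q_\alpha(c+a)+b_\alpha\big)\big\|\le5\sqrt K\zeta^2 .$$
Since $\|H^\ddagger\|\le1/\zeta$, the point $x^+=c^++\Pi_{E^+}w$ satisfies $\|x^+-y\|\le6\sqrt K\zeta$. Each $P_i$ is $10$-Lipschitz on the ball of radius $4$, so (11) follows.

Start from any $x$ in the unit ball and apply (11) $K$ times. The accumulated error is at most $\delta/5$. In particular, the squared norm stays at most $1+\delta/5$, so the claim applies at every step. We arrive at a leaf center. Projecting it onto the unit ball moves it by at most $\delta/10$ and changes each $P_i$ by at most $3\delta/5$. ∎

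### 3.4. Global Guarantee

**Theorem 1** *Under the model of Section 2, let $0<\varepsilon\le1/2$ and $\ell=\log_2(m\kappa/\varepsilon)$. There is a deterministic algorithm that, for any data and any $m<N\le M$, uses*
$$\mathcal O\big(ML(M+\log L)\big)+2^{\mathcal O(m^4\ell^5)}M^3$$
*operations and returns a number $v$ with*
$$f^\star\le v\le(1+\varepsilon)f^\star .$$
*For any prescribed $\delta>0$, it also returns $A\in\mathbb R^{M\times N}$ and $S\in\mathcal S$ with $g(AS)\le v+\delta$. The implied constants are absolute.*

The tolerance $\delta$ appears because the infimum in (4) need not be attained.

*Proof.* By Lemma 1 and $g_0\ge0$, it suffices to approximate (6). We obtain the factor $(1+\varepsilon)^2$, after which we replace $\varepsilon$ by $\varepsilon/3$.

*Step 1: remove the dependence on $L$.* In the weights, round each $\mu_j$ down to a number $\mu_{\min}(1+\varepsilon)^b$, where $b\ge0$ is an integer and $\mu_{\min}$ is the smallest positive eigenvalue. This increases each weight by a factor at most $1+\varepsilon$. Within a group of columns having the same $b$, the weights depend only on the row.

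By QR factorization, write the data in that group as $Z_b=\tilde Z_bO_b^T$, where $O_b$ has at most $M$ orthonormal columns. Replacing $(Z_b,T_b)$ by $(\tilde Z_b,T_bO_b)$ in all groups increases neither the cost nor the rank. Multiplying back by $O_b^T$ preserves both. We may thus assume
$$d\le M(1+\log_{1+\varepsilon}\kappa).$$
The weights in any row still differ by a factor at most $\kappa$. From now on, $\varphi$ and $\varphi^\star$ refer to this instance.

*Step 2: eliminate $T$.* For $i\le m$, put $c_i=2\max_jw_{ij}$ and $\omega_{ij}=w_{ij}/(c_i-w_{ij})\in[1/(2\kappa),1]$. Then
$$w_{ij}(t-z)^2=\min_{x\in\mathbb R}\big\{(\sqrt{c_i}\,t-\sqrt{c_i}\,z-x)^2+\omega_{ij}x^2\big\}.$$
This is the splitting behind the EM iteration of [17]. Multiply row $i\le m$ of $Z$ by $\sqrt{c_i}$, keeping the name $Z$. In the notation of Section 3.2, the Eckart–Young theorem gives $\varphi^\star=\min_D\Phi(D)$, where
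$$\Phi(D)=\operatorname{tail}(D)+\sum_{i,j}\omega_{ij}D_{ij}^2,\qquad \operatorname{tail}(D)=\sum_{i>r}\lambda_i(C_D).$$
From any $D$, one truncated SVD gives a matrix $T$ of rank at most $r$ with $\varphi(T)\le\Phi(D)$.

If $\Phi(0)=0$, we are done. Otherwise $r<d$, and we scale the data so that $\Phi(0)=1/(2\kappa)$. A minimizer $D^\star$ then satisfies $\|D^\star\|_F\le1$. The function $\sqrt{\operatorname{tail}}$ is $1$-Lipschitz, so $\operatorname{tail}(D)\le4$ on the unit ball. The Cauchy–Schwarz inequality also gives
$$\sqrt{\Phi(0)}\le\sqrt{\operatorname{tail}(D)}+\|D\|_F\le\sqrt{(1+2\kappa)\Phi(D)} .$$
Hence $\varphi^\star\ge1/(6\kappa^2)$. It is enough to minimize $\Phi$ within the additive error $2\eta$, where $\eta=\varepsilon/(12\kappa^2)$.

*Step 3: form the candidates.* Put $\tau=\eta/(3m)$ and $\beta=\eta\tau/20$. For each integer $0\le a\le4/\tau$, collect the quadratics of Lemma 2 at the positive numbers among
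$$(a-1)\tau,\quad a\tau,\quad(a+1)\tau,\quad(a+2)\tau. \tag{13}$$
Add the normalized quadratic $\sum\omega_{ij}D_{ij}^2$, and apply Lemma 3 with tolerance $(\beta/m)^c$. Evaluate $\Phi$ at all listed points, for all $a$, and keep the best.

Each collection has $k=\mathcal O(m^2\ell^2)$ quadratics, the tolerance is $2^{-\mathcal O(\ell)}$, and the dimension is $md\le2^{\mathcal O(\ell)}M$. The total cost of this step is $2^{\mathcal O(m^4\ell^5)}M^3$.

*Step 4: some candidate is good.* Define the concave function
$$\gamma_D(t)=\sum_i\min\{\lambda_i(C_D),t\}-rt=(d-r)t-\psi_D(t),\qquad t\ge0 .$$
Its maximum is $\operatorname{tail}(D)$. It is attained at $\lambda_{r+1}(C_D)$, which lies in $[0,4]$ when $\|D\|_F\le1$.

Choose $a$ with $\lambda_{r+1}(C_{D^\star})\in[a\tau,(a+1)\tau]$, and let $D'$ be the listed point that matches $D^\star$. By Lemma 2, $|\gamma_{D'}-\gamma_{D^\star}|\le\beta$ at the positive points of (13). Both functions vanish at $0$.

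The matrices $Z_{D'}$ and $Z_{D^\star}$ differ by rank at most $m$. Their numbers of singular values above any threshold therefore differ by at most $m$, so $\gamma_{D'}-\gamma_{D^\star}$ is $m$-Lipschitz. For $t\ge0$ in $[(a-1)\tau,(a+2)\tau]$, this gives
$$\gamma_{D'}(t)\le\operatorname{tail}(D^\star)+\beta+m\tau .$$

On $[(a+1)\tau,(a+2)\tau]$, the function $\gamma_{D^\star}$ is non-increasing, so the secant slope of $\gamma_{D'}$ is at most $2\beta/\tau$. By concavity,
$$\gamma_{D'}(t)\le\operatorname{tail}(D^\star)+\beta+8\beta/\tau\qquad\text{for }(a+2)\tau\le t\le4 .$$
The same bound holds for $0\le t\le(a-1)\tau$, using the secant on $[(a-1)\tau,a\tau]$.

Thus $\operatorname{tail}(D')\le\operatorname{tail}(D^\star)+\eta$. The penalty terms differ by at most $\eta$, so $\Phi(D')\le\varphi^\star+2\eta$. We undo the scaling, return $g_0$ plus the best value of $\Phi$ as $v$, and construct $(A,S)$ by Lemma 1. ∎

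Theorem 1 also gives a certificate for the original problem, since $v/(1+\varepsilon)\le f^\star_{\rm box}$. Any pair feasible for (3), such as an iterate of hybrid inexact BCD, is within $g(AS)-v/(1+\varepsilon)$ of the global optimum of (3).

## 4. HARDNESS UNDER OVERLAPPING BLUR

We now work in the Turing model and reduce from MAX-CUT, which is NP-hard [18]. The input graph has $n$ vertices, adjacency matrix $\Gamma$, edge set $\mathcal E$ and maximum cut size $c^\star$. Thus
$$\min_{x\in\{\pm1\}^n}x^T\Gamma x=2|\mathcal E|-4c^\star .$$
We may assume that $n$ is large, and we put $n'=2n+1$.

A real quantity is called *computable* if it can be approximated within $2^{-b}$ in time polynomial in $n$ and $b$. Eigendecompositions of rational symmetric matrices of polynomial size are computable; see, e.g., [19].

### 4.1. A Hard Problem over Projectors

The idea is to use a spectral function that is unchanged by sign flips of a vector $y$ and is strictly concave in $(y_1^2,\dots,y_n^2)$. Subtracting a tangent plane creates $2^n$ equal maxima. A small perturbation then ranks them by cut size.

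**Lemma 4** *One can construct in polynomial time rational symmetric matrices $B,Q\in\mathbb R^{n'\times n'}$ of norm $2^{\mathcal O(n)}$ with $Q\succeq0$, a coordinate vector $e$, and a rational $\theta=2^{-\mathcal O(n)}$, such that*
$$\chi^\star:=\max_R\big\{\operatorname{tr}(BR)+e^TRQRe\big\}$$
*satisfies $|\chi^\star-\chi_0-4\theta c^\star|\le\theta/2$ for a computable $\chi_0$. The maximum is over orthogonal projectors $R$ of rank $n$.*

*Proof.* Let $\sigma_i=64^i$, $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_n)$ and $k_i(x)=1/(\sigma_i^2+x^2)$. For $y\in\mathbb R^n$, put $q_i=y_i^2$. The matrix determinant lemma and the identity $\int_0^\infty\log\frac{a^2+x^2}{b^2+x^2}\,dx=\pi(a-b)$, for $a,b>0$, give
$$u(q):=\operatorname{tr}(\Sigma^2+yy^T)^{1/2}=\sum_i\sigma_i+\frac1\pi\int_0^\infty\log\Big(1+\sum_iq_ik_i(x)\Big)dx. \tag{14}$$
Hence $u$ is concave on $q\ge0$. Its gradient at $q=\mathbf 1$ is
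$$\gamma=\tfrac12(\Sigma^2+\mathbf 1\mathbf 1^T)^{-1/2}\mathbf 1 .$$
This vector is computable, and (14) shows that $\gamma_i\ge1/(4\sigma_n)$.

Let
$$K_{ij}=\int_0^\infty k_ik_j\,dx=\frac{\pi}{2\sigma_i\sigma_j(\sigma_i+\sigma_j)} .$$
For $i\ne j$ we have $K_{ij}/\sqrt{K_{ii}K_{jj}}\le2\cdot8^{-|i-j|}$. These ratios sum to at most $4/7$ in each row, so $K\succeq\frac{3\pi}{28\sigma_n^3}I$.

On $[0,2]^n$ we have $\sum_iq_ik_i<10^{-3}$. Put $u_0=u(\mathbf 1)-\gamma^T\mathbf 1$ and $\alpha=1/(20\sigma_n^3)$. Taylor's theorem in (14) gives $u(q)-\gamma^Tq\le u_0-\alpha\|q-\mathbf 1\|^2$ on this cube. By concavity along rays from $\mathbf 1$, for all $q\ge0$,
$$u(q)-\gamma^Tq\le u_0-\alpha\min\{\rho,\rho^2\},\qquad\rho=\|q-\mathbf 1\|_\infty. \tag{15}$$

Set $\theta=\alpha/n^4$ and $W=\operatorname{Diag}(\gamma)+\theta\Gamma$, so that $W\succeq I/(8\sigma_n)$. If $x$ is a sign vector of $y$, then $|y^T\Gamma y-x^T\Gamma x|\le n^2\rho$. Moreover,
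$$\theta n^2\rho-\alpha\min\{\rho,\rho^2\}\le\theta/4\qquad\text{for all }\rho\ge0 .$$
Put $\chi_0=u_0-2\theta|\mathcal E|$. Using sign vectors for the lower bound and (15) for the upper bound, we get
$$0\le\max_y\{u(q)-y^TWy\}-\chi_0-4\theta c^\star\le\theta/4. \tag{16}$$

On $\mathbb R^{n+1}\oplus\mathbb R^n$, let $B$ be symmetric with zero diagonal blocks and upper right block $\begin{bmatrix}\Sigma\\0\end{bmatrix}$. Let $e$ be the last coordinate vector of the first summand, and put $\hat y=(0,y)$ and $Q=0\oplus W^{-1}$. Then
$$e^TRQRe=\max_y\{2\hat y^TRe-y^TWy\}.$$
The $n$ largest eigenvalues of $B+e\hat y^T+\hat ye^T$ are the singular values of $\begin{bmatrix}\Sigma\\y^T\end{bmatrix}$, whose sum is $u(q)$. Exchanging the two maxima and applying Ky Fan's principle shows that $\chi^\star$ is the maximum in (16).

Finally, replace $Q$ by a rational positive semidefinite matrix within $\theta/4$ of it. This changes $\chi^\star$ by at most $\theta/4$. ∎

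### 4.2. One Weighted Row

**Lemma 5** *Fix $\omega_0>0$. Let $\omega_1,\dots,\omega_{2n'}\in[\omega_0,1]$ and $a$ be computable, with $\omega_j\ge a+\Delta$ for $j\le n'$ and $\omega_j\le a-\Delta$ for $j>n'$, where $\Delta\ge2^{-\mathcal O(n)}$. There are a computable $Z\in\mathbb R^{(2n'+1)\times2n'}$ of norm $2^{\mathcal O(n)}$ and a rational $\eta=2^{-\mathcal O(n)}$ with the following property. Give the first row the weights $1/\omega_j$ and all other entries the weight $1$. Then the least weighted squared error $\varphi^\star$ at rank at most $2n'-n$ satisfies*
$$\varphi^\star=\Theta(n),\qquad|\varphi^\star-2n+\eta\chi^\star|\le\eta\theta/2 .$$

*Proof.* Take $\eta$ small enough that $\eta\|B\|\le1/2$ and $\eta\|Q\|\le\Delta$. Let $\Omega=\operatorname{Diag}(\omega_j)$, and let $o_i$ be orthonormal eigenvectors of $Q$. The number $a(1+\eta\lambda_i(Q))$ lies between $\omega_{n'+i}$ and $\omega_i$, so it equals $t_i\omega_i+(1-t_i)\omega_{n'+i}$ for some $t_i\in[0,1]$. With $e_j$ the coordinate vectors of $\mathbb R^{2n'}$, define $J$ by
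$$Jo_i=\sqrt{t_i}\,e_i+\sqrt{1-t_i}\,e_{n'+i}.$$
Then $J^TJ=I$ and $J^T\Omega J=a(I+\eta Q)$. Put
$$z=\sqrt a\,Je,\qquad C=J(2I-ee^T-\eta B)J^T+\frac n{\eta^2}(I-JJ^T),\qquad Z=\begin{bmatrix}z^T\\C^{1/2}\end{bmatrix}.$$
Note that $C\succeq I/2$.

A matrix $T$ has rank at most $2n'-n$ exactly when $TU=0$ for some $U\in\mathbb R^{2n'\times n}$ with orthonormal columns. For a given $U$, solving the least-squares problem in each row gives the minimum cost
$$c(U)=\operatorname{tr}(U^TCU)+z^TU(U^T\Omega U)^{-1}U^Tz .$$

First let $U=JU_1$, and put $R=U_1U_1^T$. Expanding $(I+\eta U_1^TQU_1)^{-1}$ gives
$$c(JU_1)=2n-\eta\big(\operatorname{tr}(BR)+e^TRQRe\big)+\mathcal O(\eta^2\|Q\|^2). \tag{17}$$

For general $U$, let $\rho=\|(I-JJ^T)U\|_F$, and let $U_1$ be an orthonormal polar factor of $J^TU$. The singular values $s_i$ of $J^TU$ lie in $[0,1]$, so
$$\|U-JU_1\|_F^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\rho^2 .$$
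Apart from its term $n\rho^2/\eta^2$, the function $c$ is $\mathcal O(\sqrt n)$-Lipschitz in the Frobenius norm on matrices with orthonormal columns. This follows from $\|2I-ee^T-\eta B\|\le3$, $\|z\|\le1$ and $\omega_0I\preceq\Omega\preceq I$. Therefore
$$c(U)\ge c(JU_1)-\mathcal O(\sqrt n)\rho+n\rho^2/\eta^2\ge c(JU_1)-\mathcal O(\eta^2).$$

Together with (17), this gives
$$\varphi^\star=2n-\eta\chi^\star+\mathcal O\big(\eta^2(1+\|Q\|^2)\big).$$
Choosing $\eta=2^{-c'n}$ for a sufficiently large constant integer $c'$ proves both assertions. ∎

### 4.3. Hardness of HSR

**Theorem 2** *Fix $m\ge1$, a stride, and a rational PSF such that the blur is overlapping. For each $M\ge m$, fix a rational non-negative $F\in\mathbb R^{m\times M}$ of full row rank with unit row sums, constructible in time polynomial in $M$. There is a constant $c$ such that estimating $f^\star$ within a factor $1+2^{-cN}$, from rational data and $N$, is NP-hard.*

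*This remains true on instances for which some pair $(A,S)$, with $A\in[\frac14,\frac34]^{M\times N}$, $S\in\mathcal S$ and all entries of $S$ at least $1/(2N)$, satisfies $g(AS)\le(1+2^{-cN})f^\star$.*

*Proof.* Take $M=m+2n'$, $N=2n'-n+1=3n+3$, and an $n\times n$ HS grid.

The function $\mu$ in (2) is continuous, non-negative and non-constant. Hence there are constants $0<b_1<b_2<b_3$ for which the open sets $\{b_1<\mu<b_2\}$ and $\{\mu>b_3\}$ are non-empty. For large $n$, each contains a fixed positive fraction of the $n^2$ grid frequencies. Select $n'$ non-constant real Fourier modes from each set, and put
$$\omega_j=\frac{\mu_j}{\mu_j+\lambda_1}.$$
Since $F$ is non-negative with unit row sums, $1/M\le\lambda_1\le m$. The $\omega_j$ are thus bounded below by a positive constant, and the two groups are separated by at least a constant times $1/n$. Lemma 5 applies.

Index the rows of its matrix $Z$ by $1,m+1,\dots,M$ and its columns by the selected modes. For $\tau>0$ and a matrix $T$ indexed in this way, define
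$$X(T)=\tfrac12\mathbf 1\mathbf 1^T+\tau\sum_{i,j}t_{ij}\,\mu_j^{-1/2}u_ip_j^T .$$
Let $Y_{\rm M}=FX(Z)$ and $Y_{\rm H}=X(Z)G$.

In Lemma 1 we can take $X^\circ=X(Z)$ and $g_0=0$. The data matrix in (6) is then $\tau Z$ padded with zero rows and columns, and the weights on $\tau Z$ are those of Lemma 5. Padding does not change the optimum. Therefore $f^\star=\tau^2\varphi^\star$, with $\varphi^\star$ as in Lemma 5. Lemmas 4 and 5 give
$$\big|\tau^{-2}f^\star-2n+\eta\chi_0+4\eta\theta c^\star\big|\le\eta\theta. \tag{18}$$
Since $\tau^{-2}f^\star=\Theta(n)$ and $\eta\theta=2^{-\mathcal O(n)}$, an estimate of $f^\star$ within a factor $1+2^{-cN}$ determines $c^\star$ when $c$ is large enough.

Let $T^\star$ be optimal in Lemma 5. By (5), $g(X(T^\star))=f^\star$. We can write $X(T^\star)=\frac12\mathbf 1\mathbf 1^T+U\Xi$, where $U$ has $N-1$ orthonormal columns and $\|\Xi\|_F\le\tau2^{\mathcal O(n)}$. For a suitable $\tau=2^{-\mathcal O(n)}$, formula (7) applies with $\varrho=1/4$. It gives an optimal pair with $A\in[\frac14,\frac34]^{M\times N}$ and $S\ge1/(2N)$ entrywise.

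It remains to make the data rational. They are computable, and both $\sqrt{f^\star}$ and $\sqrt{g(AS)}$ are $1$-Lipschitz functions of $(Y_{\rm M},Y_{\rm H})$. Rounding to polynomially many bits therefore preserves the separation in (18). It also leaves the pair just constructed within the stated factor of the optimum. ∎

The second assertion shows that this hardness differs from that of Fact 1. Near-optimal pairs exist well inside the box and the simplex, so the difficulty comes from coupling the two sensors.

Under the exponential time hypothesis, MAX-CUT has no $2^{o(n)}$-time algorithm, by the sparsification lemma [20] and the standard linear-size reductions. Under that hypothesis, Theorem 2 also excludes a Turing-model scheme for (4) whose running time is $(1/\varepsilon)^{o(1)}$ times a polynomial in the input size. For fixed $m$ and $\kappa$, the dependence on $1/\varepsilon$ in Theorem 1 is quasi-polynomial.

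## 5. CONCLUSION

We have studied the global complexity of box-free coupled factorization for HSR, with periodic shift-invariant blur and $m<N\le M$. For a fixed number of MS bands and a bounded blur condition number, any fixed relative accuracy is attainable at a cost near-linear in the number of pixels, whatever the model order. High accuracy takes one SVD for non-overlapping blur and is NP-hard for every rational overlapping blur. Two questions remain open: whether the dependence on $1/\varepsilon$ can be made polynomial, and whether the exponential dependence on $m$ is necessary.
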